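# Tight Bounds on the Number of Derivative Evaluations for the Separable Convex Cost Flow Problem

Claude

*Autonomous unpublished manuscript*

A convex cost flow problem whose arc costs have $K$-Lipschitz derivatives can be solved to accuracy $\epsilon$ by the scaling algorithm of Higashikubo, Fukushima and Ibaraki, which reads the costs only through these derivatives. In this paper we determine, for every bridgeless graph and up to absolute constant factors, how many derivative evaluations are needed in the worst case when $\epsilon$ is sufficiently small. The graph enters only through the sizes $k_1,\dots,k_s$ of the series classes of its $m$ arcs. For real flows, randomized algorithms need $\Theta(\sum_i k_i/\log 2k_i)$ evaluations per bit of accuracy, while deterministic algorithms need $\Theta(m)$. These bounds remain valid if function values and higher derivatives are also supplied. For integer flows, with derivatives only and with capacities allowed to reach $m$, the required number of evaluations is $\Theta(m^2K/\epsilon)$ in the deterministic case and $\Theta((\sum_i k_i^{4/5})^{5/3}(K/\epsilon)^{2/3})$ in the randomized case. In particular, the claim that the scaling algorithm finds an optimal integer flow is false.

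## 1 INTRODUCTION

Consider a directed graph $G=(N,A)$ with $n$ nodes, $m$ arcs and incidence matrix $E$. Each arc $a$ has a convex cost function $c_a$ and integer bounds $l_a,u_a\in[-U,U]$, where $U$ is a positive integer. We study the problem

$$
\begin{aligned}
\text{P}:\quad \text{minimize}\quad & c(x)=\sum_{a\in A}c_a(x_a)\\
\text{subject to}\quad & Ex=0,\qquad l_a\le x_a\le u_a\quad(a\in A),
\end{aligned}
$$

which is assumed feasible, and the problem IP in which $x$ must also be integer. The derivatives $g_a=c_a'$ are assumed to be $K$-Lipschitz on $[-U,U]$. We write $\operatorname{gap}(x)$ for the excess of $c(x)$ over the optimal value of the problem at hand. A feasible flow is *$\epsilon$-optimal* if its gap is at most $\epsilon$.

Minoux [12] solved IP in polynomial time by capacity scaling, using values of the functions $c_a$. Hochbaum and Shanthikumar [9] treated more general constraint matrices. Higashikubo, Fukushima and Ibaraki [7] gave a scaling algorithm that uses only values of the derivatives $g_a$. They proved that it finds an $\epsilon$-optimal solution of P in $O(mn^2\log(mKU/\epsilon))$ time, and they stated without proof that it also solves IP exactly. Since then, Végh [14] has given a strongly polynomial algorithm for quadratic costs. Chen et al. [3] have obtained almost linear time for costs equipped with suitable self-concordant barriers.

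For general costs, a basic resource is the number of evaluations. Hochbaum [8] showed that dependence on the accuracy is unavoidable even for parallel arcs. Dong et al. [4] minimize a sum of convex functions of total dimension $m$ to relative accuracy $\epsilon$ with $O(m\log(m/\epsilon))$ oracle calls, and they give a worst case lower bound $\Omega(m\log(1/\epsilon))$. These bounds do not distinguish one graph from another.

When $G$ is a cycle, P amounts to minimizing a sum of $m$ functions of one variable. For sums with bounded condition number, Hannah et al. [6] obtained the randomized rate $O(m+(m/\log m)\log(1/\epsilon))$. They proved it optimal within a class of oblivious linear iterative methods. The lower bounds of Woodworth and Srebro [15] cover all randomized methods, but their accuracy-dependent terms require high dimension.

In this paper we find the number of evaluations needed on each graph. An *evaluation* returns $g_a(y)$ for one arc $a$ and one point $y\in[-U,U]$. All other data are known, and other computation is not counted. A randomized algorithm must return a feasible flow that is $\epsilon$-optimal with probability at least $2/3$. It is charged its expected number of evaluations.

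We assume that $G$ is 2-edge-connected when directions are ignored. This loses nothing, because bridges carry no flow and the remaining components can be glued together at a node. Two arcs are *in series* if they are equal or form a cut. This is an equivalence relation, and we denote its classes by $S_1,\dots,S_s$ and their sizes by $k_1,\dots,k_s$. With $\log=\log_2$, put

$$
W=\sum_{i=1}^s\frac{k_i}{\log 2k_i},\qquad Q=\sum_{i=1}^s k_i^{4/5},\qquad L=\log\frac{mKU^2}{\epsilon},
$$

and assume $L\ge1$. Table 1 summarizes the results.

**Table 1.** Worst case number of evaluations on a given graph, for sufficiently small $\epsilon$.

| | deterministic | randomized |
|---|---|---|
| P | $\Theta(mL)$ | $\Theta(WL)$ |
| IP, with $U\ge m$ | $\Theta(m^2K/\epsilon)$ | $\Theta(Q^{5/3}(K/\epsilon)^{2/3})$ |

All hidden constants are absolute. The upper bounds hold for arbitrary $l_a,u_a$, and the lower bounds use $l_a=-U$, $u_a=U$. The deterministic upper bound for P has the order already known from [4] and is included for comparison. The randomized bound for P needs no strong convexity, and its lower bound places no restriction on the method. The second row shows that the logarithmic dependence on $\epsilon$ in [7] cannot be extended to integer flows by any algorithm that uses the same information.

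Section 2 prepares a lemma on series classes, and section 3 proves the lower bounds for P. Sections 4 and 5 give a matching algorithm. Problem IP is treated in section 6, and section 7 contains some remarks.

## 2 SERIES CLASSES

Two arcs in series carry equal or opposite flows in every circulation. After reversing some arcs, we may assume that all arcs of $S_i$ carry the same flow $x_i$. We put

$$
f_i=\sum_{a\in S_i}c_a,\qquad h_i=f_i'=\sum_{a\in S_i}g_a .
$$

The following lemma uses Jaeger's argument for covering a graph by three cotrees [10].

**Lemma 1.** *For any nonnegative weights on the classes, there is a set $I$ of classes, carrying at least one third of the total weight, with the following property. Any values $x_i$ $(i\in I)$ extend to a circulation with $|x_a|\le\sum_{i\in I}|x_i|$ for all $a$. This circulation is integer if the given values are.*

*Proof.* Contract all but one arc of each class. A cycle that meets a class contains the whole class, so the contracted arcs form a forest. Hence the circulations of the resulting graph $G'$ correspond to those of $G$. Moreover, $G'$ has no cut with fewer than three arcs.

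Every 6-edge-connected multigraph has three edge-disjoint spanning trees [13]. Applying this to $G'$ with its arcs doubled, we get three spanning trees of $G'$ with no arc common to all three. The complement $I$ of one of them has at least one third of the weight. We then send $x_i$ around the fundamental cycle of each $i\in I$. □

In all our lower bounds, every arc has bounds $[-U,U]$, and the arcs outside the classes of $I$ have zero cost. Each $f_i$ with $i\in I$ will attain its minimum, over the reals for P and over the integers for IP, in $[-U/m,U/m]$. Lemma 1 then gives, for every feasible $x$,

$$
\operatorname{gap}(x)=\sum_{i\in I}\bigl(f_i(x_i)-\min f_i\bigr). \tag{2.1}
$$

## 3 LOWER BOUNDS FOR REAL FLOWS

We construct the costs of a class of size $k$ by successive perturbations. Fix a $C^\infty$ function $\beta$ with support in $(-1,1)$ such that $\beta(y)=y$ for $|y|\le1/2$. Fix a constant $\alpha\in(0,1/8]$ with $\alpha|\beta''|\le1/4$. For a ratio $\theta\le1/4$, put

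$$
r_t=\theta^tU/m,\qquad J_t=[z_t-r_t,\ z_t+r_t],\qquad z_0=0 .
$$

Initially $c_a(y)=Ky^2/4$ for every arc of the class. *Step $t$* $(t=0,1,\dots)$ chooses numbers $\alpha_a\in[-\alpha,\alpha]$ and sets

$$
c_a(y):=c_a(y)-\alpha_aKr_t^2\,\beta\Bigl(\frac{y-z_t}{r_t}\Bigr),\qquad z_{t+1}=z_t+\frac{2r_t}{k}\sum_a\alpha_a . \tag{3.1}
$$

**Lemma 2.** *The intervals $J_t$ are nested, and step $t$ changes the costs only in the interior of $J_t$. After $t$ steps we have $K/4\le c_a''\le 3K/4$. The total cost $f$ of the class is then minimized at $z_t$, and $f(y)-f(z_t)>Kr_t^2/4$ for $y\notin J_t$.*

*Proof.* Since $|z_{t+1}-z_t|\le r_t/4$, the interval $J_{t+1}$ lies in the middle half of $J_t$. Step $t$ changes $c_a''$ by at most $K/4$, and only in the part of $J_t$ outside its middle half. These parts are disjoint for different $t$, which gives the bounds on $c_a''$. By (3.1) and induction, $f'(y)=(kK/2)(y-z_t)$ on $J_t$ after $t$ steps. The rest follows from convexity. □

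**Theorem 1.** *There is an absolute constant $C$ such that, if $\epsilon\le KU^2/(2m)^C$ and all arcs have bounds $[-U,U]$, then finding an $\epsilon$-optimal solution of P requires, in the worst case,*

(1) *$\Omega(mL)$ evaluations for a deterministic algorithm;*

(2) *$\Omega(WL)$ evaluations for a randomized algorithm.*

*This remains true if an evaluation returns the value and all derivatives of $c_a$ at the given point.*

*Proof.* For each class in $I$, let $T$ be the largest integer with $Kr_T^2/4\ge\epsilon$. We shall use ratios $\theta\ge\alpha/(8m^2)$, so that $T=\Omega(L/\log(1/\theta))$ when $C$ is large.

(1) Choose $I$ for the weights $k_i$. For a class in $I$ of size $k$, let $\theta=\alpha/2$ and $\kappa=\lfloor k/2\rfloor+1$. An adversary answers according to the current costs. It ensures that at most $\kappa-1$ answered evaluations of this class lie in the current interval $J_t$.

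When a request would raise this number to $\kappa$, the adversary performs a step before answering. There are $\lceil k/2\rceil$ arcs that have not been evaluated in $J_t$. It gives these arcs a common value $\alpha_a=\pm\alpha$ and gives the others $\alpha_a=0$, so earlier answers remain valid. The two signs yield disjoint intervals $J_{t+1}$. The adversary selects one that contains at most $\lfloor\kappa/2\rfloor$ of the $\kappa$ points. Thus each step is preceded by at least $\lceil\kappa/2\rceil\ge k/4$ new requests.

Suppose that the algorithm stops after $t$ steps in this class. The adversary performs one more step, with a sign for which the output is outside $J_{t+1}$. By Lemma 2 and (2.1), the output can be $\epsilon$-optimal only if $t\ge T$. Hence the class receives at least $kT/4=\Omega(kL)$ evaluations. Summing over $I$ proves (1).

(2) Choose $I$ for the weights $k_i/\log2k_i$. For a class in $I$ of size $k$, let $\theta=\alpha/(8k^2)$ and perform $T$ random steps. Step $t$ draws an arc $a_t$ of the class and an integer $j_t\in\{1,\dots,4k\}$, all draws being uniform and independent. It sets $\alpha_{a_t}=\alpha j_t/(4k)$, and $\alpha_a=0$ for the other arcs. Then $z_{t+1}=z_t+4j_tr_{t+1}$, so the $4k$ possible intervals $J_{t+1}$ are disjoint.

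Let the algorithm finish with a free evaluation of each class at its output. In a successful run, this point lies in $J_T$.

Fix a class and a number $t<T$. Condition on the random choices of the algorithm, on the other classes, and on the steps before $t$. Consider the *reference run*, in which steps $t,\dots,T-1$ of this class are omitted. List its first $\kappa=\lceil k/4\rceil$ evaluations of this class in $J_t$, or all of them if there are fewer. With probability at least

$$
1-\frac{\kappa-1}{k}-\frac{\kappa}{4k}\ge\frac12,
$$

none of the first $\kappa-1$ listed evaluations uses $a_t$, and no listed point lies in $J_{t+1}$.

In this event the actual run makes all the listed requests. If fewer than $\kappa$ are listed, it coincides with the reference run, never evaluates the class in $J_{t+1}$, and fails. Therefore, with probability at least $2/3-1/2$, the run succeeds and makes $\kappa$ evaluations of the class in $J_t\setminus J_{t+1}$. The free evaluation is not among them.

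The sets $J_t\setminus J_{t+1}$ are disjoint, so the class receives at least $kT/24=\Omega(kL/\log2k)$ evaluations in expectation. Summing over $I$ proves (2). □

## 4 PIECEWISE LINEAR MODELS OF A SERIES CLASS

To match Theorem 1(2), we can afford to evaluate a whole class of size $k$ only about once for every $\log k$ bits of accuracy. In this section we construct piecewise linear models within this budget. Sampling relative to stored exact evaluations is the idea of variance reduction [11]. Comparing a model with the true cost along a shortened step is the idea of iterative refinement [1].

We fix one class and drop its index. Each $g_a$ is extended as a constant on either side of $[-U,U]$. The class has an integer parameter $B\ge64$ with $B^{61}=O(k)$, and we put $\eta=B^{-18}$.

We keep a set $Z$ of points at which all arcs of the class have been evaluated. Initially $Z=\{-3U,3U\}$, and points are never removed.

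Let $p<q$ be in $Z$ and let $v=h(q)-h(p)$. A *sample for $[p,q]$* is formed by drawing $\eta^{-2}$ arcs independently, arc $a$ with probability $(g_a(q)-g_a(p))/v$, and setting

$$
\tilde h(y)=h(p)+v\eta^2\sum_{a\text{ drawn}}\frac{g_a(y)-g_a(p)}{g_a(q)-g_a(p)}\qquad(p\le y\le q).
$$

If $v=0$, we take $\tilde h=h(p)$. The function $\tilde h$ is nondecreasing and agrees with $h$ at $p$ and $q$. It is unbiased, and each summand lies in $[0,1]$, so

$$
\mathbb E\,|\tilde h(y)-h(y)|\le\eta v. \tag{4.1}
$$

In the *deterministic variant* we take $B=64$ and $\tilde h=h$. All bounds on expectations in sections 4 and 5 then hold with certainty.

Given $x\in[-U,U]$, call $t>0$ *covered* if $Z$ meets both $[x+t,x+B^2t]$ and $[x-B^2t,x-t]$. The covered numbers form a closed set that contains $2U$ and is bounded away from zero. Let $\delta$ be the least number such that all of $[\delta,2U]$ is covered, and put

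$$
p=\max\{z\in Z\mid z\le x-\delta\},\quad q=\min\{z\in Z\mid z\ge x+\delta\},\quad v=h(q)-h(p). \tag{4.2}
$$

Then

$$
\max\{q-x,\ x-p\}=B^2\delta. \tag{4.3}
$$

Indeed, both distances are at most $B^2\delta$ because $\delta$ is covered. If both were smaller, then $p$ and $q$ would also cover numbers slightly below $\delta$.

**Procedure MODEL$(x,\mu)$**, where $\mu>0$.

(a) Compute $\delta,p,q,v$. If $\delta v\le\mu$, go to (c).

(b) Draw a sample $\tilde h$ for $[p,q]$. Form a grid consisting of $q$ and the points $x+\delta+j\delta/B<q$ $(j=0,1,\dots)$. Let $y$ be the last grid point with $\tilde h(y)\le\tilde h(x+\delta)+v/B$. Define $y'$ symmetrically on the left of $x$. Add to $Z$ those of the points $y,\ y',\ x\pm\delta,\ x\pm B\delta$ that lie in $[p,q]$, and return to (a).

(c) Draw a new sample $\tilde h$ for $[p,q]$, and define a step function $\hat h$ as follows. Divide $[x-\delta,x+\delta]$ into $1/\eta$ equal cells, and on each cell use the value of $\tilde h$ at its left end. To the right of $x+\delta$, use the value of $h$ at the next point of $Z$ to the right. To the left of $x-\delta$, use the next point of $Z$ to the left. Return
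$$\hat f(y)=f(x)+\int_x^y\hat h(\xi)\,d\xi .$$

The unknown constant $f(x)$ is used only in the analysis. An execution of (b) costs $O(k)$ evaluations, since each grid has at most $B^3$ points. Step (c) costs at most $B^{54}$ evaluations, or $O(k)$ in the deterministic variant.

Because (b) inserts $x\pm\delta$, it divides $\delta$ by at least $B^2$, and it does not increase $v$. Hence the procedure terminates.

**Lemma 3.** *The model $\hat f$ is convex and piecewise linear. Its error $e=\int_{x-\delta}^{x+\delta}|\hat h-h|$ satisfies $\mathbb E\,e\le4\eta\mu$. For all $y\in[-U,U]$,*

$$
f(y)\le\hat f(y)+e,\qquad \hat f\Bigl(x+\frac{y-x}{B^2}\Bigr)\le f(x)+\frac{f(y)-f(x)}{B^2}+e. \tag{4.4}
$$

*Proof.* The function $\hat h$ is nondecreasing because $\tilde h$ is nondecreasing with values in $[h(p),h(q)]$. By (4.1), sampling contributes at most $2\delta\eta v$ to $\mathbb E\,e$. By the monotonicity of $h$, the division into cells contributes at most the same amount. Since $\delta v\le\mu$, we get $\mathbb E\,e\le4\eta\mu$.

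Every $t\in(\delta,2U]$ is covered, so

$$
h(x+t)\le\hat h(x+t)\le h(x+B^2t).
$$

For $0\le t\le\delta$ these inequalities hold up to $|\hat h(x+t)-h(x+t)|$. Integration gives (4.4) for $y\ge x$. The case $y\le x$ is symmetric. □

Next we count the executions of (b). Fix an optimal solution of P, and let $y^*$ be its flow on the class. Put

$$
D(y)=f(y)-f(y^*)-h(y^*)(y-y^*),\qquad \epsilon'=\epsilon k/m.
$$

We call an execution of (b) *regular* if

$$
\delta v\ge B^3\bigl(D(x)+\epsilon'\bigr). \tag{4.5}
$$

**Lemma 4.** (1) *A call of MODEL$(x,\mu)$ makes at most $B^3(D(x)+\epsilon')/\mu$ executions of* (b) *that are not regular.*

(2) *Over any adaptively chosen sequence of calls, the expected total number of regular executions is $O(L/\log B)$.*

*Proof.* (1) In such executions we have $\mu<\delta v<B^3(D(x)+\epsilon')$, and $\delta v$ is at least halved each time. If there are $j\ge1$ of them, then $j\le2^{j-1}<B^3(D(x)+\epsilon')/\mu$.

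(2) We define a length on $[-5U,5U]$ whose total is $O(L)$. We then show that a regular execution is likely to insert a point at distance $\Omega(\log B)$ from all earlier points of $Z$.

Adding a constant to $h$ affects neither $Z$ nor $D$, so assume $h(y^*)=0$. On $[-5U,5U]$ define

$$
\varphi(y)=|h(y)|+\frac{\epsilon'}{U},\qquad F(y)=D(y)+\epsilon'+\frac{\epsilon'|y-y^*|}{U},
$$

$$
\lambda=F/\varphi,\qquad \rho(y)=\min_z\bigl(\lambda(z)+|y-z|\bigr).
$$

These functions are positive and continuous, $\rho$ is 1-Lipschitz, and $|F'|=\varphi$ except at $y^*$. Both $F$ and $\varphi$ are nonincreasing to the left of $y^*$ and nondecreasing to the right. Since $|h|\le2kKU$, the ratio of maximum to minimum of each is $O(mKU^2/\epsilon)$. Hence $\ln F$, $\ln\varphi$ and $\ln\lambda$ have total variation $O(L)$.

We claim that $\int dy/\rho=O(L)$. The set where $\rho=\lambda$ contributes at most $\int\varphi/F$, which is the variation of $\ln F$. Now take a component of the set where $\rho<\lambda$, with endpoints $y_1<y_2$. A minimizer $z$ in the definition of $\rho(y)$ satisfies $\rho(z)=\lambda(z)$, so it lies outside this component. Thus $\rho$ has slope $1$ from $y_1$ to some $y_0\in[y_1,y_2]$, and slope $-1$ from $y_0$ to $y_2$. If $y_0>y_1$, then $\rho(y_1)=\lambda(y_1)$, and

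$$
\int_{y_1}^{y_0}\frac{dy}{\rho}=\ln\frac{\rho(y_0)}{\rho(y_1)}\le\ln\frac{\lambda(y_0)}{\lambda(y_1)}.
$$

The decreasing part is treated in the same way. All components together therefore contribute at most the variation of $\ln\lambda$, which proves the claim.

For $y_1\le y_2$, define the length

$$
\nu[y_1,y_2]=\int_{y_1}^{y_2}\frac{dy}{\rho}+\bigl(\text{variation of }\ln\varphi\text{ on }[y_1,y_2]\bigr).
$$

We have shown that $\nu[-5U,5U]=O(L)$.

Consider a regular execution. From (4.5) and $|x-y^*|\le2U$ we obtain

$$
F(x)\le3\delta v/B^3. \tag{4.6}
$$

By (4.1) and Markov's inequality, with conditional probability at least $1/2$ we have $|\tilde h-h|\le v/B^3$ at all points of both grids. Assume that this happens. We show that some inserted point has $\nu$-distance at least $\ln(B/8)$ from all earlier points of $Z$. Recall from (4.2) that no earlier point lies in $[x+\delta,q)$ or in $(p,x-\delta]$.

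*Case 1: the maximum of $\varphi$ on $[x-2\delta,x+2\delta]$ is at least $v/B^3$.* Let it be attained at $z$. Then $F(z)\le F(x)+2\delta\varphi(z)$, so (4.6) gives $\lambda(z)\le5\delta$ and $\rho(x)\le7\delta$. By (4.3) and symmetry, we may assume $q=x+B^2\delta$. Since $\rho(x+t)\le7\delta+t$,

$$
\nu[x+\delta,x+B\delta]\ge\ln\frac{B+7}{8},\qquad \nu[x+B\delta,q]\ge\ln\frac{B^2+7}{B+7}.
$$

Thus $x+B\delta$ is the required point.

*Case 2: $\varphi<v/B^3$ on $[x-2\delta,x+2\delta]$.* In particular $\epsilon'/U<v/B^3$. We have $h(q)\ge v/2$ or $h(p)\le-v/2$, and by symmetry we assume the former.

The threshold $\tilde h(x+\delta)+v/B$ in (b) is within $2v/B^3$ of $v/B$. It is at least $\tilde h(x+2\delta)$ and less than $\tilde h(q)$, and $x+2\delta$ is a grid point. So the selected point $y$ satisfies $x+2\delta\le y<q$. If $y^+$ is the next grid point, then

$$
\varphi(y)\le\frac{2v}{B},\qquad \varphi(y^+)\ge\frac{v}{2B},\qquad y^+-y\le\frac{\delta}{B}.
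$$

Since $\varphi(q)\ge v/2$, we get $\nu[y,q]\ge\ln(B/4)$.

If $\varphi(y)\ge v/B^2$, then also $\nu[x+\delta,y]\ge\ln B$. Otherwise $\varphi<v/B^2$ on $[x,y]$, and $\varphi\le\varphi(y^+)$ on $[y,y^+]$. Writing $t=y-x\ge2\delta$ and using (4.6), we find

$$
\lambda(y^+)\le\frac{3\delta v/B^3+tv/B^2}{v/(2B)}+\frac{\delta}{B}\le\frac{3t}{B}.
$$

Hence $\rho(y)\le4t/B$, and

$$
\nu[x+\delta,y]\ge\int_0^{t/2}\frac{d\xi}{4t/B+\xi}\ge\ln\frac B8 .
$$

Thus $y$ is the required point.

Choose one such point for each regular execution with an accurate sample. These points and the initial point $3U$ have mutual distances at least $\ln(B/8)\ge\frac12\ln B$, so their number is $O(L/\log B)$. The expected number of regular executions is at most twice this bound. □

## 5 AN ALGORITHM ATTAINING THE LOWER BOUNDS

A large $B$ saves evaluations, but by (4.4) it guarantees only a short step. If all models were rebuilt after every such step, the small classes would be evaluated too often. We therefore use nested loops, with the large classes innermost.

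Let $B_1=64$ and $B_{j+1}=B_j^2$. The *level* of class $i$ is the largest $j$ with $B_j^{61}\le k_i$, or $1$ if there is no such $j$. A class of level $j$ uses $B=B_j$ and has weight $w_i=k_i/\log B_j$. Since $\log B_j=\Theta(\log2k_i)$, the total weight $w=\sum_iw_i$ is $\Theta(W)$. In the deterministic variant all classes have level 1, and $w=m/6$.

The algorithm works in phases. Each phase has a parameter $\Gamma$, and a class $i$ of level $j$ uses the tolerance

$$
\mu_i=B_j^{11}\,\Gamma w_i/w. \tag{5.1}
$$

Let $\Psi_j$ be the objective function in which the classes of level less than $j$ are replaced by their current models. Thus $\Psi_1=c$.

**Procedure IMPROVE$(j,x)$.**

(a) If $j$ exceeds all levels, return a feasible flow that minimizes the piecewise linear function $\Psi_j$.

(b) Otherwise repeat the following $2B_j^2$ times, and then return $x$. Set $\hat f_i:=\text{MODEL}(x_i,\mu_i)$ for every class $i$ of level $j$, and then set $x:=\text{IMPROVE}(j+1,x)$.

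**Algorithm 1.**

(a) Let $x$ be a feasible flow that minimizes $\sum_ih_i(U)x_i$, and let $\Gamma:=4mKU^2$.

(b) If $\Gamma\le\epsilon/3$, output $x$.

(c) Otherwise set $x:=\text{IMPROVE}(1,x)$ and $\Gamma:=3\Gamma/4$, and go to (b).

**Lemma 5.** *Let a call IMPROVE$(j,x)$ return $x'$, and let $\bar e$ be the sum of the errors of all models built during the call. Then every flow $z$ formed during the call satisfies $\Psi_j(z)\le\Psi_j(x)+\bar e$, and*

$$
\Psi_j(x')-\min\Psi_j\le\tfrac12\bigl(\Psi_j(x)-\min\Psi_j\bigr)+2\bar e,
$$

*where the minimum is over feasible flows.*

*Proof.* We use downward induction on $j$, the case (a) being clear. Consider one repetition in (b), starting at $x$, and put $\gamma=\Psi_j(x)-\min\Psi_j$. Let $e$ be the total error of the new models of level $j$, and let $e'$ be that of the inner call. Then

$$
\Psi_{j+1}(x)=\Psi_j(x),\qquad \Psi_j\le\Psi_{j+1}+e,\qquad \min\Psi_{j+1}\le\Psi_j(x)-\gamma/B_j^2+e .
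$$

The second relation comes from (4.4). For the third, move from $x$ a fraction $1/B_j^2$ of the way to a minimizer of $\Psi_j$. Then apply (4.4) to the classes of level $j$ and convexity to the other terms.

By induction, every flow formed in this repetition has $\Psi_j$-value at most $\Psi_j(x)+e+e'$. The flow it produces has value at most

$$
\tfrac12\bigl(\Psi_{j+1}(x)+\min\Psi_{j+1}\bigr)+2e'+e\le\min\Psi_j+\Bigl(1-\frac1{2B_j^2}\Bigr)\gamma+2(e+e').
$$

Both assertions follow by applying these bounds to the $2B_j^2$ repetitions. □

**Theorem 2.** *Algorithm 1 finds an $\epsilon$-optimal solution of P with probability at least $2/3$, using $O(m+WL)$ evaluations in expectation. Its deterministic variant always succeeds and uses $O(mL)$ evaluations.*

*Proof.* We first show that $\mathbb E\operatorname{gap}(x)\le\Gamma$ whenever (b) is reached. Initially this holds because $|h_i-h_i(U)|\le2k_iKU$ on $[-U,U]$.

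In one phase, the number of repetitions at level $j$ is

$$
\prod_{t\le j}2B_t^2\le\prod_{t\le j}B_t^3\le B_j^6 .
$$

By Lemma 3 and (5.1), a class $i$ of level $j$ therefore contributes at most $4\Gamma w_i/(B_jw)$ to $\mathbb E\,\bar e$. So $\mathbb E\,\bar e\le\Gamma/16$. By Lemma 5, the expected gap is at most $3\Gamma/4$ at the end of the phase, and at most $2\Gamma$ at every repetition within it. Markov's inequality gives the success probability.

There are $O(L)$ phases, and initialization takes $2m$ evaluations. The remaining evaluations are of three kinds.

First, step (c) of MODEL costs $O(B_j^{60})=O(w_i)$ per phase for a class $i$ of level $j$. In the deterministic variant this cost is $O(k_i)=O(w_i)$.

Second, by Lemma 4(2), the regular executions for class $i$ cost $O(w_iL)$ in expectation over the whole run.

Third, consider the other executions in one repetition at level $j$, with current flow $x$. The first order optimality condition gives $\sum_iD_i(x_i)\le\operatorname{gap}(x)$. By Lemma 4(1) and (5.1), their cost is at most

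$$
\sum_{i\text{ of level }j}O(k_i)\,\frac{B_j^3\bigl(D_i(x_i)+\epsilon k_i/m\bigr)}{\mu_i}
\le O\Bigl(\frac{w\log B_j}{B_j^8}\Bigr)\frac{\operatorname{gap}(x)+\epsilon}{\Gamma}.
$$

Since $\Gamma>\epsilon/3$, the expectation is $O(w/B_j^7)$. Summing over repetitions and levels gives $O(w)$ per phase.

The total is $O(m+wL)$, which proves both bounds. □

Under the hypothesis of Theorem 1 we have $WL=\Omega(m)$, so Theorems 1 and 2 give the first row of Table 1.

## 6 INTEGER FLOWS

Theorem 3 of [7] asserts that the algorithm given there solves IP exactly. That algorithm assigns to each grid cell the slope $g_a$ at the right end of the cell. Take two opposite arcs between two nodes, with bounds $[0,1]$ and costs $2x^2-3x$ and $0$. The unique optimal integer flow is $1$. However, the cell ending at $1$ receives the positive slope $1$ on every grid, so the algorithm never returns this flow.

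The next theorem shows that no other way of using the derivatives avoids the difficulty. The hard instances use the tent functions familiar from lower bounds for quadrature, with random signs as in Bakhvalov [2].

**Theorem 3.** *There is an absolute constant $C$ such that, if $\epsilon\le K/C$, $U\ge m$ and all arcs have bounds $[-U,U]$, then finding an $\epsilon$-optimal solution of IP from derivatives alone requires, in the worst case,*

(1) *$\Omega(m^2K/\epsilon)$ evaluations for a deterministic algorithm;*

(2) *$\Omega(Q^{5/3}(K/\epsilon)^{2/3})$ evaluations for a randomized algorithm.*

*Proof.* For the arcs in the classes of $I$, let

$$
g_a(y)=\frac K2\Bigl(y-\frac12\Bigr)+\omega_a(y),
$$

where $\omega_a$ is $(K/2)$-Lipschitz and vanishes outside $(0,1)$. Then $g_a$ is nondecreasing and $K$-Lipschitz, and $f_i$ attains its integer minimum at $0$ or $1$. For an output $x$, put $\sigma_i=1$ if $x_i\ge1$, and $\sigma_i=-1$ otherwise. By (2.1),

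$$
\operatorname{gap}(x)\ge\sum_{i\in I}\max\{\sigma_id_i,0\},\qquad d_i=f_i(1)-f_i(0)=\sum_{a\in S_i}\int_0^1\omega_a . \tag{6.1}
$$

(1) Choose $I$ for the weights $k_i$, and run the algorithm with all $\omega_a=0$. Suppose that it makes $R$ evaluations, of which $R_a$ are on arc $a$. For $a\in S_i$ and $y\in[0,1]$, now let $\omega_a(y)$ be $\sigma_iK/2$ times the distance from $y$ to the set consisting of $0$, $1$ and the points evaluated on $a$.

The run is unchanged, and $\sigma_i\int\omega_a\ge K/(8(R_a+1))$. By (6.1) and the Cauchy–Schwarz inequality,

$$
\epsilon\ge\frac K8\cdot\frac{(m/3)^2}{R+m}.
$$

Hence $R\ge m^2K/(72\epsilon)-m$, which proves (1).

(2) Choose $I$ for the weights $k_i^{4/5}$, and put

$$
\tau=\Bigl(\frac{KQ}{10^6\epsilon}\Bigr)^{2/3},\qquad b_i=\lceil\tau k_i^{-1/5}\rceil,\qquad M_i=k_ib_i,\qquad M=\sum_{i\in I}M_i .
$$

Since $Q\ge m^{4/5}$, a large $C$ ensures $\tau\ge\max\{m^{1/5},10^5\}$. Therefore

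$$
10^5\le\tau k_i^{4/5}\le M_i\le2\tau k_i^{4/5},\qquad M\ge\tau Q/3. \tag{6.2}
$$

For each $a\in S_i$, divide $[0,1]$ into $b_i$ equal cells. On each cell, let $\omega_a$ be a tent of slope $K/2$ multiplied by an independent uniform sign. Each tent has area $K/(8b_i^2)$. We may suppose that an evaluation in $[0,1]$ reveals the sign of a cell containing the point.

When the algorithm stops, let $R_i$ be the number of revealed signs in class $i$. Let $X_i$ be their sum, and let $Y_i$ be the sum of the other signs of the class. Then

$$
d_i=\frac{K}{8b_i^2}(X_i+Y_i).
$$

Each newly revealed sign is uniform given the past, so $\mathbb E X_i^2=\mathbb E R_i$. Given the whole run, the unrevealed signs are independent and uniform.

Suppose that the expected number of evaluations is at most $10^{-6}M$. With probability at least $0.9$ we then have $\sum_i(R_i+X_i^2)\le2\cdot10^{-5}M$. Condition on such a run, and call $i\in I$ *good* if $R_i+X_i^2\le10^{-4}M_i$. The numbers $M_i$ of the good classes sum to at least $M/2$.

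For a good class, $Y_i$ is a sum of at least $M_i/2$ signs. Its possible values are spaced by 2, and each has probability at most $\sqrt{2/M_i}$. Hence

$$
\Pr\bigl(|Y_i|\le0.02\sqrt{M_i}\bigr)\le\bigl(0.02\sqrt{M_i}+1\bigr)\sqrt{2/M_i}\le0.04 .
$$

Also $|X_i|\le0.01\sqrt{M_i}$. By symmetry and (6.2), with probability at least $0.48$ we have

$$
\sigma_id_i\ge\frac{K\sqrt{M_i}}{800\,b_i^2}=\frac{Kk_i^2}{800\,M_i^{3/2}}\ge\frac{KM_i}{800\,(2\tau)^{5/2}}. \tag{6.3}
$$

Consider the fraction of the good classes, weighted by $M_i$, for which (6.3) holds. It lies in $[0,1]$ and has mean at least $0.48$. So it is at least $0.1$ with probability greater than $0.4$. Altogether, with probability greater than $0.36$, (6.1) and (6.2) give

$$
\operatorname{gap}(x)\ge\frac{K}{800\,(2\tau)^{5/2}}\cdot\frac{\tau Q}{60}>\frac{KQ}{10^6\,\tau^{3/2}}=\epsilon .
$$

This contradicts the success probability $2/3$. Hence more than $10^{-6}M=\Omega(\tau Q)$ evaluations are needed, which proves (2). □

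For the matching upper bounds we use quadrature only on the two unit intervals next to the current flow. Elsewhere it suffices to evaluate at distances that are powers of two, a device also used for step lengths in [5].

**Algorithm 2.** Proceed as in Algorithm 1, starting from an integer minimizer in (a). Replace the call of IMPROVE by the following steps, with positive integers $b_i$ specified below.

(a) For each class $i$, define a convex model $\hat f_i$ with integer breakpoints and $\hat f_i(x_i)=f_i(x_i)$. For $t\ge2$, its slope on $[x_i+t-1,x_i+t]$ is $h_i(x_i+2^{\lceil\log t\rceil})$. To obtain its slope on $[x_i,x_i+1]$, divide this interval into $b_i$ equal cells, evaluate every arc of the class at one point of every cell, and divide the sum by $b_i$. Define the slopes to the left of $x_i$ symmetrically.

(b) Replace $x$ by an integer feasible flow that minimizes $\sum_i\hat f_i$.

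The deterministic version uses the midpoints of the cells. The randomized version uses uniform points, independent for all arcs and cells.

**Theorem 4.** *For arbitrary integer bounds in $[-U,U]$, Algorithm 2 finds an $\epsilon$-optimal solution of IP*

(1) *deterministically, with $O(m^2K/\epsilon+mL\log2U)$ evaluations;*

(2) *with probability at least $2/3$, with $O(Q^{5/3}(K/\epsilon)^{2/3}+mL\log2U)$ evaluations.*

*Proof.* The slope on $[x_i,x_i+1]$ lies between $h_i(x_i)$ and $h_i(x_i+1)$, and similarly on the left, so the models are indeed convex. Let $\bar f_i$ interpolate $f_i$ linearly between consecutive integers. Since $E$ is totally unimodular, both $\sum_i\bar f_i$ and $\sum_i\hat f_i$ attain their minima over real feasible flows at integer flows.

For an integer $t\ge2$ we have $t\le2^{\lceil\log t\rceil}\le2t-2$. Hence, for $t-1<\xi<t$,

$$
\bar f_i'(x_i+\xi)\le\hat f_i'(x_i+\xi)\le\bar f_i'(x_i+2\xi)
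$$

wherever these derivatives exist. The symmetric inequalities hold on the left.

Let $e_i$ be the sum of the absolute errors of the two slopes obtained by quadrature. Integration shows that (4.4) holds with $\bar f_i$, $e_i$ and $2$ in place of $f$, $e$ and $B^2$. We compare the new flow $x'$ with the midpoint of $x$ and an optimal solution of IP, and obtain

$$
\operatorname{gap}(x')\le\tfrac12\operatorname{gap}(x)+2\sum_ie_i .
$$

Thus $\mathbb E\operatorname{gap}(x)\le\Gamma$ is maintained whenever $\mathbb E\sum_ie_i\le\Gamma/8$. Correctness then follows as in Theorem 2.

Each pair of an arc and a cell contributes an error of absolute value at most $K/b_i^2$. In the deterministic version this gives $e_i\le2Kk_i/b_i$, and we take $b_i=\lceil16mK/\Gamma\rceil$. In the randomized version these errors are independent with mean zero, so $\mathbb E\,e_i\le2Kk_i^{1/2}b_i^{-3/2}$, and we take

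$$
b_i=\bigl\lceil(16KQ/\Gamma)^{2/3}k_i^{-1/5}\bigr\rceil .
$$

In both cases $\mathbb E\sum_ie_i\le\Gamma/8$.

A phase uses $O(m\log2U)+2\sum_ik_ib_i$ evaluations. The last term is $O(m+m^2K/\Gamma)$ in the first case and $O(m+Q^{5/3}(K/\Gamma)^{2/3})$ in the second. There are $O(L)$ phases, in which $\Gamma$ decreases geometrically and exceeds $\epsilon/3$. Summation gives the stated bounds. □

For fixed $G$, $K$ and $U$, the term $mL\log2U$ becomes negligible as $\epsilon\to0$. Theorems 3 and 4 therefore give the second row of Table 1.

## 7 CONCLUDING REMARKS

We have determined the number of derivative evaluations needed at high accuracy for real and integer convex cost flows on each bridgeless graph. By Theorem 1, no deterministic algorithm can remove the product of $m$ and $\log(1/\epsilon)$ from the running time of [7], whatever the graph.

Randomization helps for real flows exactly when most arcs lie in large series classes. For a 3-edge-connected graph, $W=m$ and $Q^{5/3}=m^{5/3}$. For a cycle, $W=m/\log2m$ and $Q^{5/3}=m^{4/3}$. On a cycle the costs of section 3 have condition number at most 3. Thus the rate of Hannah et al. [6] for bounded condition number is optimal at high accuracy among all randomized algorithms, already in dimension one.

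The two problems differ in their need for function values. By Theorems 1 and 2, values of $c_a$ save at most a constant factor for P at high accuracy. For IP they permit an exact polynomial algorithm [12], whereas by Theorem 3 derivatives alone require a number of evaluations that grows as a power of $1/\epsilon$.

We have counted evaluations only, and the constants in Algorithm 1 are far too large for practical use. Our lower bounds also use wide capacities. Determining the number of evaluations for each prescribed choice of $l_a$ and $u_a$ remains open.
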